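# Optimal Regret with Performative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly deploys a model and observes samples from the distribution that the model induces. When this distribution is Wasserstein-Lipschitz in the model, Jagadeesan, Zrnic and Mendler-Dünner (2022) bound the regret in terms of a zooming dimension, a logarithmic factor, and the Rademacher complexity of the whole loss class, which their algorithm must be given. We design an algorithm that needs no complexity input, has no logarithmic factor in its rate, and pays only for the complexity of small neighborhoods of comparably good models. A matching lower bound determines the minimax regret up to a universal constant, jointly in all parameters, in every dimension $d\ge2$. For losses that are Lipschitz in the model, the complexity disappears from the leading term. The same algorithm then also attains the Lipschitz bandit guarantee, which answers a question left open in that work. Finally, the regret is sublinear even when the Rademacher complexity parameter is infinite. For bounded data in dimension $m\ge3$ it is $O(T^{1-1/(d+m)})$, and this exponent is optimal.

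## 1 Introduction

A lender that adopts a new scoring rule changes who applies for loans and what the applicants report. Perdomo et al. (2020) model such effects by a *distribution map*, which assigns a data distribution $\mathcal D(\theta)$ to each model $\theta$. Given a known loss $\ell$, the *performative risk* and the *regret* of $T$ deployments are

$$
\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta),\qquad
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\mathbb E\,\mathrm{PR}(\theta_t)-\min_\theta \mathrm{PR}(\theta)\Big).
$$

Each deployment returns $m_0$ samples from $\mathcal D(\theta_t)$, on which any other model can be evaluated too. Jagadeesan et al. (2022) call this *performative feedback*. They show that it permits sublinear regret without any continuity of $\ell$ in $\theta$. If the map is $\epsilon$-Lipschitz and the loss is $L_z$-Lipschitz in $z$, their bound depends on smoothness only through $L=L_z\epsilon$.

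The loss class still enters that bound in another way. At every resolution, each explored model is sampled enough to estimate the loss of *all* models. The cost of exploration is therefore multiplied by $\mathfrak C^2+\log T$, where $\mathfrak C$ is a Rademacher complexity bound supplied by the user. The guarantee can be worse than that of a bandit algorithm, and it is vacuous when $\mathfrak C=\infty$. We ask: *how much of this cost is necessary, and can a learner pay only that much without being told the complexity?*

### 1.1 Our contribution

**Pooled testing algorithm.** We give one algorithm, with inputs $T$, $m_0$ and $L$, and prove an instance-dependent bound for it (Theorem 2). Under the hypotheses of Jagadeesan et al. (2022), the bound takes the following form.

**Theorem 1 (Informal).** *If the zooming dimension is $d\ge 2$ and the Rademacher complexity is $\mathfrak C$, the pooled testing algorithm satisfies*

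$$
\mathrm{Reg}(T)=O\left(T^{\frac{d+1}{d+2}}\Big(\frac{L^d(1+\mathfrak C^2)}{m_0}\Big)^{\frac1{d+2}}+(1+\mathfrak C)\sqrt{\frac T{m_0}}+L\,T^{\frac{d-1}{d}}+1\right).
$$

*For integer $d$, $\mathfrak C\ge3$ and all $T,m_0,L$, this bound, truncated at $T$, is minimax optimal up to a universal constant.*

The formal upper bound covers all $d\ge0$. It removes from the earlier result the factor involving $\log T$, the need to know $\mathfrak C$, and the restriction on $m_0$.

**Best of both worlds.** If the loss is also Lipschitz in $\theta$, the leading term becomes $T^{\frac{d+1}{d+2}}(L^d/m_0)^{\frac1{d+2}}$. It contains neither $\mathfrak C$, nor the Lipschitz constant in $\theta$, nor the number of parameters. The algorithm simultaneously meets the Lipschitz bandit bound. Jagadeesan et al. (2022) posed the design of such an algorithm as an open problem.

**Extension to arbitrary loss classes.** With no complexity assumption, the regret is $o(T)$ on every instance. For data in $[0,1]^m$ with $m\ge3$, it is $O(T^{1-1/(d+m)})$, which we show is optimal up to a factor $\log T$.

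### 1.2 Related work

**Performative prediction.** We take the setting, and the basic inequality (1) below, from Jagadeesan et al. (2022). To our knowledge, theirs is the best published cumulative regret bound under these assumptions; see Kehrenberg et al. (2026) for a survey. Park et al. (2024) need neither $\mathfrak C$ nor $L$ as input. They bound the suboptimality of one returned model rather than cumulative regret, and their bounds retain logarithmic factors, the global Rademacher complexity and the ambient dimension.

**Continuum-armed bandits.** Our covering numbers follow Kleinberg et al. (2008). Potfer and Perchet (2026) refine zooming bounds for Lipschitz rewards, and obtain better exponents when the set of optima has larger dimension than the zooming dimension. We do not recover that refinement, and their results do not cover the discontinuous risks allowed here. Samples from nearby arms are pooled in HOO (Bubeck et al., 2011). For finitely many arms, Audibert and Bubeck (2009) removed the logarithm from the minimax regret by lowering confidence levels, and Lattimore (2018) chose these levels from the data.

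**Other sources of our techniques.** Our tests are one-sided sequential tests in the sense of Wald (1945). Opening centers at random is borrowed from online facility location (Meyerson, 2001). Localized complexities go back at least to Bartlett et al. (2005). Coupling adaptively generated data to independent data appears in smoothed online learning (Haghtalab et al., 2021), with a different coupling. Our first lower bound embeds the grouped-arms problem of Chen et al. (2023) and, like theirs, compares a null instance with a mixture. The second uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

### 1.3 Preliminaries

Models lie in a subset $\Theta$ of the Euclidean unit ball of $\mathbb R^{d_\Theta}$, and data lie in $\mathcal Z\subseteq\mathbb R^m$. At step $t$ the learner deploys $\theta_t$, receives $m_0$ independent samples $z_t^{(i)}\sim\mathcal D(\theta_t)$, and can compute

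$$
\hat\ell_t(\theta)=\frac1{m_0}\sum_{i=1}^{m_0}\ell(z_t^{(i)};\theta)\qquad\text{for every }\theta\in\Theta .
$$

Let $\theta_{\mathrm{PO}}$ minimize $\mathrm{PR}$, and write $\mathrm{PR}^*=\mathrm{PR}(\theta_{\mathrm{PO}})$ and $\Delta(\theta)=\mathrm{PR}(\theta)-\mathrm{PR}^*$. The following assumption is in force throughout.

**Assumption 1.** The loss takes values in $[0,1]$ and is $L_z$-Lipschitz in $z$. The map is $\epsilon$-sensitive, that is, $\mathcal W(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$ for the Wasserstein-1 distance $\mathcal W$.

Put $L=L_z\epsilon$, $\rho(\theta,\theta')=L\|\theta-\theta'\|$ and $\mathrm{DPR}(a,\theta)=\mathbb E_{z\sim\mathcal D(a)}\ell(z;\theta)$. Assumption 1 gives

$$
|\mathrm{DPR}(a,\theta)-\mathrm{PR}(\theta)|\le\rho(a,\theta).\tag{1}
$$

The notation $\lesssim$ hides only universal constants. We assume that the loss, the sets and the tie-breaking rules involved are measurable.

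## 2 The elimination baseline

The earlier guarantee uses two quantities. The first is the Rademacher complexity parameter

$$
\mathfrak C^*=\sup_{a\in\Theta}\ \sup_{n\ge1}\ \sqrt n\;\mathbb E\sup_{\theta\in\Theta}\Big|\frac1n\sum_{j=1}^n\varsigma_j\,\ell(z_j;\theta)\Big|,
$$

where the samples $z_j\sim\mathcal D(a)$ and the uniform signs $\varsigma_j$ are independent. The second is a dimension. In its definition, a cover of a set consists of points of that set.

**Definition 1 (Jagadeesan et al., 2022).** An instance has *$\alpha$-zooming dimension $d$ with multiplier $c_0\ge1$* if the following holds for all $0<r\le s\le1$. Every minimal $s$-cover of a subset of $\{\Delta\le16\alpha s\}$ has at most $c_0(3/s)^d$ points in $\{16\alpha r\le\Delta<32\alpha r\}$.

For the *sequential* $L$-zooming dimension, the cover is given a uniformly random order $\prec$. One bounds only the expected number of those points $\theta$ that also satisfy

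$$
\inf_{\theta':\|\theta'-\theta\|\le s}\ \max_{a\prec\theta}\big(\mathrm{DPR}(a,\theta')-\rho(a,\theta')\big)\le
\inf_{\theta'}\ \min_{a\prec\theta}\big(\mathrm{DPR}(a,\theta')+\rho(a,\theta')\big)+4Ls.\tag{2}
$$

**Proposition 1 (Main theorem of Jagadeesan et al., 2022).** *Let $d$ be the sequential $L$-zooming dimension, with the multiplier treated as a constant. Suppose a bound $\mathfrak C\ge\mathfrak C^*$ is known and $m_0=o(\mathcal B^2)$, where $\mathcal B=\sqrt{\log T}+\mathfrak C$. Then a phased elimination algorithm achieves*

$$
\mathrm{Reg}(T)=O\left(T^{\frac{d+1}{d+2}}\Big(\frac{L^d\mathcal B^2}{m_0}\Big)^{\frac1{d+2}}+\mathcal B\sqrt{\frac T{m_0}}\right).\tag{3}
$$

If the loss is also $L_\theta$-Lipschitz in $\theta$, then $\mathrm{PR}$ is $L'$-Lipschitz with $L'=L+L_\theta$. Let $d'$ be the $L'$-zooming dimension. For $m_0=o(\log T)$, the zooming algorithm of Kleinberg et al. (2008) then has regret of order

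$$
T^{\frac{d'+1}{d'+2}}\Big(\frac{(L')^{d'}\log T}{m_0}\Big)^{\frac1{d'+2}}.\tag{4}
$$

Neither of (3) and (4) implies the other.

## 3 Measuring difficulty locally

We describe an instance by how many regions must be examined at each level of suboptimality, and by how many samples one region requires. Fix $q=15/16$. For $g\in(0,1]$ and $a\in\Theta$, define a band and its part near $a$:

$$
\mathcal E_g=\{\theta: qg<\Delta(\theta)\le g\},\qquad
\mathcal E_g(a)=\{\theta\in\mathcal E_g:\rho(a,\theta)\le g/8\}.
$$

### 3.1 Counting regions

**Definition 2 (Zooming number).** $N(g)$ is the least number of sets of $\rho$-diameter at most $g/8$ that cover $\mathcal E_g$.

To express rates we use the growth condition

$$
N(g)\le 1+K\,(48/g)^d\qquad\text{for all }g\in(0,1].\tag{5}
$$

**Proposition 2.** *Condition (5) holds:*

1. *with $K=c_0L^d$, if the $L$-zooming dimension is $d$ with multiplier $c_0$;*
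2. *with $K=9^{d_\Theta}c_0L^d$, if the sequential $L$-zooming dimension is $d$ with multiplier $c_0$;*
3. *with $d=d_\Theta$ and $K=L^{d}$, on every instance.*

So the exponent in (5) can always be taken no larger than either dimension of Definition 1. It can be much smaller, because (5) examines each band at only one resolution.

**Example 1.** Let $\Theta$ be the unit ball and $L>0$. Choose disjoint sets $P_1,P_2,\dots$, where $P_j$ has $2^{jd_\Theta}$ points at mutual distances above $2^{-j}$. Suppose $\Delta$ equals $2^{-2^j}$ on $P_j$, vanishes at one further point, and equals $1/2$ elsewhere. Then $N(g)\le(\log_2(2/g))^{d_\Theta}$ for $g<1/2$, so (5) holds for every $d>0$ with a suitable $K$. However, $P_j$ is its own minimal $2^{-j}$-cover, and for large $j$ all its points satisfy (2) (see Appendix A). Both dimensions of Definition 1 are therefore at least $d_\Theta$.

### 3.2 Counting samples per region

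For independent $z_1,\dots,z_n\sim\mathcal D(a)$, let

$$
\psi_g(a,n)=\mathbb E\sup_{\theta\in\mathcal E_g(a)}\Big(\mathrm{DPR}(a,\theta)-\frac1n\sum_{j=1}^n\ell(z_j;\theta)\Big).
$$

This quantity is nonincreasing in $n$, because a sample mean is the average of its leave-one-out means.

**Definition 3 (Local sample size).** $n(g)$ is the least $n\ge1$ such that $\psi_g(a,n)\le g/7$ for every $a\in\Theta$ with $\mathcal E_g(a)\ne\emptyset$.

Symmetrization gives $\psi_g(a,n)\le2\mathfrak C^*/\sqrt n$, and hence

$$
n(g)\le1+(14\,\mathfrak C^*/g)^2.\tag{6}
$$

This bound can be very loose. We will see that $n(g)$ is always finite. If the loss is Lipschitz in $\theta$ and $L>0$, it even stays bounded as $g\to0$.

## 4 Pooled testing algorithm

### 4.1 Algorithm overview

The algorithm runs sequential tests of hypotheses of the form $\mathrm{PR}(\theta)\le v$, and deploys a model whose largest rejected value is smallest. Set

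$$
\kappa=1/128,\qquad \mathcal G=\{q^j: j=0,1,2,\dots\}\cap[1/T,1].
$$

A *test* is a triple $(\gamma,v,g)$. It consists of a budget $\gamma\in\mathcal G$, a value $v\in\{\gamma,2\gamma,\dots\}$, and a scale $g\in\mathcal G$ with $g\ge\gamma$.

**Starting a test.** The test stays idle until the time

$$
u(\gamma,v)=\min\Big\{t\le T:\ \sum_{s\le t}\big(\hat\ell_s(\theta_s)-v\big)\ge\gamma T\Big\},\tag{7}
$$

where $\min\emptyset=\infty$. If some model has risk at most $v$, then by this time the learner has already incurred regret of about $\gamma T$. It can therefore afford a test whose mistakes cost a small fraction of $\gamma T$ in expectation.

**Pooling samples.** Each step is *$g$-marked* with probability $p_g=\min\{1,m_0g^2\}$, independently of everything else. The *anchor* $k_g(\theta)$ is the first $g$-marked step $k$ with $\rho(\theta_k,\theta)\le g/8$. For a given test, the *window* of a step $k$ is

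$$
W(k)=\big\{s:\ \max\{k,u(\gamma,v)\}<s\le T,\ \ \rho(\theta_s,\theta_k)\le g/4\big\}.
$$

**Rejecting a model.** Let $\Lambda=\Lambda(g,\gamma)=7+3\log(g/\gamma)$. The test *rejects* $\theta$ at the end of step $t$ if $k_g(\theta)\le t$ and

$$
\sum_{s\in W(k_g(\theta)),\ s\le t}\Big(\hat\ell_s(\theta)-v-\frac{3g}8-\kappa g\Big)\ \ge\ \frac{\Lambda}{8\kappa m_0g}.\tag{8}
$$

> **Algorithm 1: Pooled testing**
>
> **Input:** horizon $T$, samples per step $m_0$, and $L=L_z\epsilon$.
>
> Set $\mathrm{LB}(\theta)=0$ for all $\theta$. For $t=1,\dots,T$:
>
> 1. Deploy $\theta_t\in\arg\min_\theta\mathrm{LB}(\theta)$ and collect the samples.
> 2. For each $g\in\mathcal G$, declare $t$ to be $g$-marked with probability $p_g$.
> 3. For each test $(\gamma,v,g)$ and each $\theta$ that it rejects, set $\mathrm{LB}(\theta)\leftarrow\max\{\mathrm{LB}(\theta),v\}$.

Tests with $v\ge1$ never start. Thus $\mathrm{LB}$ takes finitely many values and its minimum is attained.

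### 4.2 Comparison with phased elimination

Phased elimination fixes in advance how long to deploy each model, and so it must know $\mathfrak C$. Algorithm 1 needs its lower bound to be nearly valid only at the single point $\theta_{\mathrm{PO}}$, which requires no uniform convergence. If overfitting makes a poor model look good, that model is deployed, and the new samples count against its neighbors as well. Sampling in a region thus continues for as long as the local complexity requires.

Pooled samples come from adaptively chosen distributions, so bounds for independent data do not apply to them directly. The analysis transports each sample to the distribution of the anchor. The transported samples are exactly i.i.d., and sensitivity bounds the cost of moving them.

Finally, rule (7) replaces the union bound over time. It ties the expected cost of wrongly rejecting $\theta_{\mathrm{PO}}$ to the algorithm's own regret, so that this cost can be absorbed into the left-hand side of the regret bound.

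### 4.3 Regret bound

**Theorem 2 (Main regret bound).** *Under Assumption 1, for all $T,m_0\ge1$ and every $\gamma\ge1/T$, Algorithm 1 satisfies*

$$
\mathrm{Reg}(T)\ \lesssim\ \gamma T+\sqrt{\frac T{m_0}}+\sum_{g\in\mathcal G,\ g\ge\gamma}g\,N(g)\left(1+\frac{n(g)}{m_0}+\frac{\log(eg/\gamma)}{m_0g^2}\right).
$$

The parameter $\gamma$ in this bound is not an input, so it can be optimized for each instance. Below we write $\bar d=\max\{d,3/2\}$.

**Corollary 1 (Finite Rademacher complexity).** *Under (5), for all $T$ and $m_0$,*

$$
\mathrm{Reg}(T)\lesssim T^{\frac{d+1}{d+2}}\Big(\frac{K(1+\mathfrak C^*)^2}{m_0}\Big)^{\frac1{d+2}}+(1+\mathfrak C^*)\sqrt{\frac T{m_0}}+T\Big(\frac KT\Big)^{1/\bar d}+1.\tag{9}
$$

Compared with (3), the factor $\sqrt{\log T}+\mathfrak C$ becomes $1+\mathfrak C^*$. The last two terms are needed only because we allow arbitrary $m_0$. Indeed, if $K\le T$, the third term is at most $T(K/T)^{1/(d+2)}$, and if $K>T$, this expression exceeds the trivial bound $T$. In the regime $m_0\le\mathcal B^2$ of Proposition 1, both terms are therefore absorbed by (3).

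For the ordinary zooming dimension with a universal multiplier, our guarantee is thus never worse than (3) by more than a universal constant. For the sequential dimension, Proposition 2 adds a factor $9^{d_\Theta/(d+2)}$, which does not depend on $T$. In both cases, for a fixed instance and fixed $m_0$, the ratio of (9) to (3) tends to zero as $T\to\infty$. In Example 1 with $\mathfrak C^*<\infty$, the gain is polynomial: Theorem 2 gives $\tilde O(\sqrt T)$, whereas (3) gives $\tilde O(T^{(d_\Theta+1)/(d_\Theta+2)})$.

**Remark 1 (Finding performative optima).** A uniformly random one of $\theta_1,\dots,\theta_T$ has expected suboptimality $\mathrm{Reg}(T)/T$. Each of our upper bounds therefore gives an optimization guarantee.

### 4.4 Adapting to the loss class

The next two results concern the same algorithm with the same inputs.

**Corollary 2 (Best of both worlds).** *Suppose the loss is $L_\theta$-Lipschitz in $\theta$. In addition to (9), the following hold.*

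1. *Assume (5) and $L>0$, and put $H=1+d_\Theta L_\theta^2/(m_0L^2)$. Then*
$$
\mathrm{Reg}(T)\lesssim T^{\frac{d+1}{d+2}}\Big(\frac K{m_0}\Big)^{\frac1{d+2}}+\sqrt{\frac T{m_0}}+T\Big(\frac{KH}T\Big)^{1/\bar d}+H .
$$
2. *If $m_0\le\log T$ and the $L'$-zooming dimension is $d'$ with multiplier $c_0$, then*
$$
\mathrm{Reg}(T)\lesssim T^{\frac{d'+1}{d'+2}}\Big(\frac{c_0(L')^{d'}\log T}{m_0}\Big)^{\frac1{d'+2}} .
$$

Since $\bar d<d+2$, the terms containing $H$ are of lower order in $T$.

**Corollary 3 (No complexity assumption).** *On every instance, $\mathrm{Reg}(T)=o(T)$. If $\mathcal Z\subseteq[0,1]^m$ with $m\ge3$ and (5) holds, then*

$$
\mathrm{Reg}(T)\le C\,T^{1-\frac1{d+m}},
$$

*where $C$ depends only on $K$, $m$ and $L_z$.*

## 5 Lower bounds

In both results of this section, the learner may know $\Theta$, $\ell$ and all numerical parameters.

**Theorem 3.** *Let $d,T,m_0\ge1$ be integers, and let $L_z>0$, $\epsilon\ge0$ and $\mathfrak C\ge3$. For every learner there is an instance satisfying Assumption 1, with $d_\Theta=d$ and $\mathfrak C^*\le\mathfrak C$, on which*

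$$
\mathrm{Reg}(T)\gtrsim\min\left\{T,\ \ T^{\frac{d+1}{d+2}}\Big(\frac{L^d\mathfrak C^2}{m_0}\Big)^{\frac1{d+2}}+\mathfrak C\sqrt{\frac T{m_0}}+L\,T^{\frac{d-1}d}+1\right\}.
$$

By Corollary 1 and part 3 of Proposition 2, this is the minimax regret of the class up to a universal constant whenever $d\ge2$. The same holds for $d=1$ if $m_0\le\mathfrak C^2$. In particular, removing $\mathfrak C$ from the leading term requires some further assumption, such as the one in Corollary 2.

**Theorem 4.** *Fix integers $d\ge1$ and $m\ge3$, and let $L_z=\epsilon=m_0=1$. There is $c_{d,m}>0$ such that, for all large $T$, every learner has*

$$
\mathrm{Reg}(T)\ge c_{d,m}\,T^{1-\frac1{d+m}}\big/\log T
$$

*on some instance with $d_\Theta=d$ and $\mathcal Z\subseteq[0,1]^m$.*

## 6 Future directions

**Unknown sensitivity.** Algorithm 1 still needs an upper bound on $L_z\epsilon$. It remains to determine the price of not knowing this bound, as a function of the local sample sizes.

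**Computation and switching.** Our guarantees are statistical. The algorithm minimizes a possibly nonconvex function and may change the model at every step. An efficient version that switches rarely would be useful.

**Remaining gaps.** Corollary 3 and Theorem 4 differ by a factor $\log T$. We also do not know whether a logarithm-free bound in terms of the sequential dimension can avoid the factor $9^{d_\Theta/(d+2)}$.

## Appendix A. Proof of Proposition 2

If $g\ge16L$, then $\Theta$ has $\rho$-diameter at most $g/8$, so $N(g)\le1$. Assume from now on that $g<16L$.

For $s\le1$, let $P$ be a maximal subset of $\mathcal E_g$ with mutual distances greater than $s$. The balls of radius $s$ around $P$ cover $\mathcal E_g$, and $P$ is its own minimal $s$-cover. Moreover, $P\subseteq\{16Lr\le\Delta<32Lr\}$ for $r=qg/(16L)$.

**Parts 1 and 3.** Take $s=g/(16L)$. The balls have $\rho$-diameter at most $g/8$, so $N(g)\le|P|$. Since $P\subseteq\{\Delta\le16Ls\}$ and $r\le s$, Definition 1 gives $|P|\le c_0(3/s)^d=c_0(48L/g)^d$. On any instance, a volume comparison gives $|P|\le(3/s)^{d_\Theta}$.

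**Part 2.** By (1), the left side of (2) is at most $\mathrm{PR}(\theta)$ and the right side is at least $\mathrm{PR}^*+4Ls$. So (2) holds for every order whenever $\Delta(\theta)\le4Ls$.

If $g\le4L$, take $s=g/(4L)$. Then all points of $P$ are counted, and $|P|\le c_0(12L/g)^d$. A ball of radius $s$ is covered by $9^{d_\Theta}$ balls of radius $s/4=g/(16L)$, so $N(g)\le9^{d_\Theta}|P|$.

If $4L<g<16L$, cover the unit ball by $9^{d_\Theta}$ balls of radius $1/4$, and note that $c_0(48L/g)^d\ge1$. ∎

## Appendix B. Regret analysis of Algorithm 1

We first bound the damage from wrongly rejecting the optimum. We then prove concentration for pooled samples, and use it to count the deployments in each band.

Let $\mathcal F_t$ be the history through step $t$, including the marks. We fix the tie-breaking rule, so that $\theta_{t+1}$ is $\mathcal F_t$-measurable. Define

$$
R=\sum_{t\le T}\Delta(\theta_t),\qquad
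M=\max_{t\le T}\Big|\sum_{s\le t}\big(\hat\ell_s(\theta_s)-\mathrm{PR}(\theta_s)\big)\Big|,\qquad
Z=\big(\mathrm{LB}(\theta_{\mathrm{PO}})-\mathrm{PR}^*\big)_+,
$$

where $\mathrm{LB}$ is evaluated after step $T$. Thus $\mathrm{Reg}(T)=\mathbb ER$. The martingale increments in $M$ have conditional variance at most $1/(4m_0)$, so Doob's $L^2$ inequality gives $\mathbb EM\le\sqrt{T/m_0}$. We will repeatedly use the geometric sums

$$
\sum_{g\in\mathcal G,\ g\le x}g\le16x,\qquad\sum_{g\in\mathcal G,\ g\ge x}\frac1g\le\frac{16}x .\tag{10}
$$

### B.1 Rejections of the optimum

**Lemma 1.** $T\,\mathbb EZ\le\mathbb E(R+M)/500$.

*Proof.* Fix a test $(\gamma,v,g)$ with $x=v-\mathrm{PR}^*>0$. Let $S_t$ be the sum in (8) for $\theta=\theta_{\mathrm{PO}}$, with $S_t=0$ before the anchor exists.

Whether step $s$ contributes to this sum is determined by $\mathcal F_{s-1}$. If it does, then $\rho(\theta_s,\theta_{\mathrm{PO}})\le g/4+g/8$. By (1), its summand then has conditional mean at most $-(x+\kappa g)$.

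Put $\lambda=8m_0(x+\kappa g)$. By Hoeffding's lemma, the conditional moment generating function of such a summand at $\lambda$ is at most

$$
\exp\big(-\lambda(x+\kappa g)+\lambda^2/(8m_0)\big)=1.
$$

Hence $e^{\lambda S_t}$ is a nonnegative supermartingale. It equals $1$ at time $u=u(\gamma,v)$ on the event $u\le T$. Since $v>\mathrm{PR}^*$, this event implies $R+M\ge\gamma T$. Applying Ville's maximal inequality conditionally on $\mathcal F_u$ gives

$$
\mathbb P(\text{the test ever rejects }\theta_{\mathrm{PO}})\le\mathbb P(u\le T)\,e^{-\Lambda(1+x/(\kappa g))}\le\mathbb P(R+M\ge\gamma T)\,e^{-\Lambda}e^{-x/(\kappa g)} .
$$

The sum of a nonnegative unimodal function over a grid of spacing $\gamma$ is at most its integral divided by $\gamma$, plus its maximum. Since $g\ge\gamma$, this gives

$$
\sum_{v>\mathrm{PR}^*}x\,e^{-x/(\kappa g)}\le\frac{\kappa^2g^2}\gamma+\frac{\kappa g}e\le\frac{\kappa g^2}\gamma .
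$$

Now $Z$ is at most the sum of $x$ over all tests with $x>0$ that reject $\theta_{\mathrm{PO}}$. Using $e^{-\Lambda}=e^{-7}(\gamma/g)^3$ and both parts of (10), we obtain

$$
\begin{aligned}
\mathbb EZ&\le\kappa e^{-7}\sum_{\gamma\in\mathcal G}\mathbb P(R+M\ge\gamma T)\sum_{g\ge\gamma}\frac{\gamma^2}g\\
&\le16\kappa e^{-7}\,\mathbb E\sum_{\gamma\in\mathcal G}\gamma\,\mathbf 1\Big\{\gamma\le\frac{R+M}T\Big\}
\ \le\ 256\kappa e^{-7}\,\frac{\mathbb E(R+M)}T .
\end{aligned}
$$

Finally, $256\kappa e^{-7}=2e^{-7}<1/500$. ∎

### B.2 Concentration of pooled samples

Fix a test $(\gamma,v,g)$ and a step $k$, and list the window $W(k)$ as $s_1<s_2<\cdots$. Let $F(k,v,n)$ be the event that $|W(k)|\ge n$ and some $\theta\in\mathcal E_g(\theta_k)$ satisfies

$$
\mathrm{DPR}(\theta_k,\theta)-\frac1n\sum_{i=1}^n\hat\ell_{s_i}(\theta)>\Big(\frac14+\frac17+2\kappa\Big)g .\tag{11}
$$

**Lemma 2.** *If $nm_0\ge n(g)$, then $\mathbb P(F(k,v,n)\mid\mathcal F_k)\le2\exp(-2nm_0\kappa^2g^2)$.*

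*Proof.* Condition on $\mathcal F_k$, write $a=\theta_k$, and assume $\mathcal E_g(a)\neq\emptyset$. For the analysis, continue the run after step $T$ by deploying $a$ forever, and append these steps to the window. The window is now infinite, and membership of a step is determined before its samples are drawn.

List the individual samples in the window as $z_1,z_2,\dots$. When $z_j$ is drawn at step $s$, draw a companion $z_j'$ from its conditional law given $z_j$ under an optimal coupling of $\mathcal D(\theta_s)$ and $\mathcal D(a)$. Use fresh randomness for this, hidden from the algorithm. Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22).

Condition on everything generated before $z_j$, including earlier companions. Then $z_j$ has law $\mathcal D(\theta_s)$, so $z_j'$ has law $\mathcal D(a)$. This law does not depend on the past, and so $z_1',z_2',\dots$ are i.i.d. from $\mathcal D(a)$. Under the same conditioning, $\xi_j=\min\{1,L_z\|z_j-z_j'\|\}$ has mean at most $\rho(\theta_s,a)\le g/4$.

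We have $\ell(z_j;\theta)\ge\ell(z_j';\theta)-\xi_j$ for all $\theta$ simultaneously. With $n'=nm_0$, the left side of (11) is therefore at most

$$
\frac1{n'}\sum_{j\le n'}\xi_j+\sup_{\theta\in\mathcal E_g(a)}\Big(\mathrm{DPR}(a,\theta)-\frac1{n'}\sum_{j\le n'}\ell(z_j';\theta)\Big).
$$

By the Azuma–Hoeffding inequality, the first term exceeds $g/4+\kappa g$ with probability at most $e^{-2n'\kappa^2g^2}$. The second term has mean $\psi_g(a,n')\le g/7$. By the bounded differences inequality, it exceeds $g/7+\kappa g$ with probability at most $e^{-2n'\kappa^2g^2}$. ∎

### B.3 Counting deployments in a band

Fix $\gamma\in\mathcal G$. Let $v^*$ be the least multiple of $\gamma$ strictly above $\mathrm{PR}^*+Z$, and let $u^*=u(\gamma,v^*)$. Then

$$
0<v^*-\mathrm{PR}^*\le Z+\gamma.
$$

The function $\mathrm{LB}$ only increases with time, and $\theta_t$ minimizes it. So $\mathrm{LB}(\theta_t)\le\mathrm{PR}^*+Z<v^*$ when $\theta_t$ is chosen. Consequently,

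$$
\text{no test with value }v^*\text{ rejects }\theta_t\text{ before step }t.\tag{12}
$$

The value $v^*$ depends on the entire run. We never condition on it, and instead sum over its possible values. For $g\in\mathcal G$ with $g\ge\gamma$, define

$$
T_g=\mathbf 1\{Z+\gamma\le\kappa g\}\cdot\big|\{t>u^*:\theta_t\in\mathcal E_g\}\big|,\qquad
\tau_g=\left\lceil\frac1{m_0}\max\Big\{n(g),\frac{\Lambda}{2\kappa^2g^2}\Big\}\right\rceil .
$$

**Lemma 3.** $\mathbb ET_g\le N(g)\,(1/p_g+\tau_g)+30\,T(\gamma/g)^2$.

*Proof.* Partition $\mathcal E_g$ into $N(g)$ sets of $\rho$-diameter at most $g/8$. For each such set $S$, let $\sigma_S$ be the first $g$-marked step whose model lies in $S$, or $\infty$ if there is none.

Set aside the visits to $S$ up to and including $\sigma_S$. Each visit is marked independently with probability $p_g$, so their expected number is at most $1/p_g$. Also set aside the first $\tau_g$ visits to $S$ after $\max\{\sigma_S,u^*\}$. Call the remaining steps counted by $T_g$ *late*. It suffices to show that the expected number of late steps is at most $30T(\gamma/g)^2$.

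Let $t$ be late, with $\theta_t\in S$, and let $k=k_g(\theta_t)$. Since $\rho(\theta_{\sigma_S},\theta_t)\le g/8$, we have $k\le\sigma_S$. Every point of $S$ is within $\rho$-distance $g/4$ of $\theta_k$. So for the test $(\gamma,v^*,g)$, the window $W(k)$ contains every visit to $S$ after $\max\{\sigma_S,u^*\}$. It follows that $t=s_{n+1}$ for some $n\ge\tau_g$.

By (12), inequality (8) fails for $\theta_t$ at the end of step $t-1$. Since $v^*\le\mathrm{PR}^*+\kappa g$ and $n\ge\tau_g$,

$$
\frac1n\sum_{i\le n}\hat\ell_{s_i}(\theta_t)<v^*+\frac{3g}8+\kappa g+\frac{\Lambda}{8\kappa m_0gn}\le\mathrm{PR}^*+\frac{3g}8+3\kappa g .
$$

On the other hand, $\theta_t\in\mathcal E_g(\theta_k)$, so (1) gives

$$
\mathrm{DPR}(\theta_k,\theta_t)>\mathrm{PR}^*+\frac{15g}{16}-\frac g8.
$$

The difference between the two left sides exceeds $(7/16-3\kappa)g$. Because $7/16-1/4-1/7=5/112>5\kappa$, the event $F(k,v^*,n)$ occurs.

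Within a run, the pair $(k,n)$ determines $t$. The value $v^*$ lies in the deterministic set $\mathcal V$ of multiples of $\gamma$ in $(\mathrm{PR}^*,\mathrm{PR}^*+\kappa g]$, and $|\mathcal V|\le\lceil\kappa g/\gamma\rceil\le g/\gamma$. The number of late steps is therefore at most

$$
\sum_{k\le T}\mathbf 1\{k\text{ is }g\text{-marked}\}\sum_{v\in\mathcal V}\ \sum_{n\ge\tau_g}\mathbf 1\{F(k,v,n)\}.
$$

Put $b=2\kappa^2m_0g^2$. Then $b\tau_g\ge\Lambda$ and $p_g(1+1/b)\le\kappa^{-2}$. The mark of step $k$ is $\mathcal F_k$-measurable, so by Lemma 2 the last display has expectation at most

$$
Tp_g\,\frac g\gamma\sum_{n\ge\tau_g}2e^{-bn}\le2Tp_g\,\frac g\gamma\,e^{-\Lambda}\Big(1+\frac1b\Big)\le2\kappa^{-2}e^{-7}\,T\Big(\frac\gamma g\Big)^2\le30\,T\Big(\frac\gamma g\Big)^2 .\qquad∎
$$

### B.4 Proof of Theorem 2

The claim is trivial for $\gamma>1$. Otherwise, rounding $\gamma$ up to an element of $\mathcal G$ multiplies $\gamma T$ by at most $1/q$ and does not increase the sum. So assume $\gamma\in\mathcal G$. We split the steps into three classes.

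*Steps $t\le\min\{u^*,T\}$.* By (7), the sum of $\hat\ell_t(\theta_t)-v^*$ over these steps is at most $\gamma T+1$. They therefore contribute at most $\gamma T+1+M+(Z+\gamma)T$ to $R$.

*Later steps with $\Delta(\theta_t)\le(Z+\gamma)/\kappa$.* These contribute at most $128(Z+\gamma)T$.

*All other steps.* Here $\theta_t\in\mathcal E_g$ for some $g\in\mathcal G$ with $g\ge\Delta(\theta_t)>(Z+\gamma)/\kappa$. Such a step is counted by $T_g$ and contributes at most $g$.

Since $\gamma T\ge1$, adding the three classes gives

$$
R\le129\,ZT+131\,\gamma T+M+\sum_{g\ge\gamma}g\,T_g .
$$

Take expectations and apply Lemma 1, Lemma 3 and (10):

$$
\mathbb ER\le\tfrac{129}{500}\,\mathbb ER+2\,\mathbb EM+611\,\gamma T+\sum_{g\ge\gamma}g\,N(g)\,(1/p_g+\tau_g).
$$

As $\mathbb ER\le T$ is finite, the first term can be moved to the left. The theorem follows from $\mathbb EM\le\sqrt{T/m_0}$ and

$$
\frac1{p_g}+\tau_g\lesssim1+\frac{n(g)}{m_0}+\frac{\log(eg/\gamma)}{m_0g^2}.\qquad∎
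$$

## Appendix C. Proofs of the corollaries

**Lemma 4.** *Assume (5), and suppose $n(g)\le U+Vg^{-p}$ for all $g$, where $U\ge0$, $V\ge1$ and $p\ge2$. Put $H_0=1+U/m_0$. Then*

$$
\mathrm{Reg}(T)\lesssim T\Big(\frac{KV}{m_0T}\Big)^{\frac1{d+p}}+T\Big(\frac V{m_0T}\Big)^{\frac1p}+T\Big(\frac{KH_0}T\Big)^{\frac1{\bar d}}+H_0 .
$$

*Proof.* Choose $\gamma$ so that $\gamma T$ is $48$ times the right side. Then $\gamma\ge1/T$. Also $\gamma T\ge\sqrt{T/m_0}$, because $V\ge1$ and $p\ge2$.

For $b\ge1/2$ we have $\sum_{g\in\mathcal G,\,g\ge\gamma}g^{-b}\log(eg/\gamma)\lesssim\gamma^{-b}$, by comparison with $\sum_{j\ge0}(j+2)q^{j/2}$. Using $(48/g)^d\le(48/g)^{\bar d}$, the sum in Theorem 2 is at most a universal constant times

$$
H_0+\gamma\left[KH_0\Big(\frac{48}\gamma\Big)^{\bar d}+\frac V{m_0\gamma^p}+\frac{KV}{m_0\gamma^p}\Big(\frac{48}\gamma\Big)^d\right].
$$

By the choice of $\gamma$, each term in the bracket is at most $T$. ∎

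### C.1 Proof of Corollary 1

By (6), Lemma 4 applies with $U=1$, $p=2$ and $V=1+(14\mathfrak C^*)^2$. ∎

### C.2 Proof of Corollary 2

**Part 1.** The process in the definition of $\psi_g(a,n)$ is centered. By Hoeffding's lemma, it has subgaussian increments for the metric $L_\theta\|\theta-\theta'\|/\sqrt n$. Its index set lies in a ball of radius $g/(8L)$ in $\mathbb R^{d_\Theta}$. Dudley's entropy bound gives

$$
\psi_g(a,n)\lesssim\frac{L_\theta\,g}L\sqrt{\frac{d_\Theta}n}.
$$

Hence $n(g)\lesssim1+d_\Theta L_\theta^2/L^2$ for every $g$. Apply Lemma 4 with this bound as $U$, and with $V=1$ and $p=2$.

**Part 2.** Put

$$
\sigma^2=\frac{\log T}{m_0T}\ge\frac1T,\qquad K'=c_0(L')^{d'},\qquad\gamma=48(K'\sigma^2)^{1/(d'+2)}.
$$

We must show $\mathrm{Reg}(T)\lesssim\gamma T$, and may assume $\gamma\le1$. If $L'\le\sigma$, then $\gamma\ge L'$, and the claim follows from $\Delta\le2L'$. So assume $L'>\sigma$, which gives $\gamma\ge\sigma$.

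The proof of part 1 of Proposition 2, with $L'$ in place of $L$, partitions $\mathcal E_g$ into $N'(g)\le1+K'(48/g)^{d'}$ sets of Euclidean diameter at most $g/(8L')$. In particular, $N(g)\le N'(g)$.

For each such set $S$, let $\ell_S=\inf_{\theta\in S}\ell(\cdot;\theta)$. Then $\ell_S\le\ell(\cdot;\theta)\le\ell_S+g/8$ for all $\theta\in S$. The maximal inequality for the $N'(g)$ functions $\ell_S$ gives

$$
\psi_g(a,n)\le\frac g8+\sqrt{\frac{\log N'(g)}{2n}} .
$$

We have $K'(48/\gamma)^{d'}\le\gamma^2/\sigma^2\le T$. So for $g\ge\gamma$ we get $N'(g)\le1+T$, and hence $n(g)\lesssim g^{-2}\log T$. Theorem 2 now yields

$$
\mathrm{Reg}(T)\lesssim\gamma T+T\sigma^2\sum_{g\ge\gamma}\frac{N'(g)}g\lesssim\gamma T+\frac{T\sigma^2}\gamma\Big(1+\frac{\gamma^2}{\sigma^2}\Big)\lesssim\gamma T .\qquad∎
$$

### C.3 Proof of Corollary 3

For independent $z_j\sim\mathcal D(a)$, let

$$
\phi(a,n)=\mathbb E\sup_{\theta\in\Theta}\Big|\mathrm{DPR}(a,\theta)-\frac1n\sum_{j\le n}\ell(z_j;\theta)\Big|\ \ge\ \psi_g(a,n).
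$$

Empirical measures on $\mathbb R^m$ converge almost surely in the bounded-Lipschitz metric. By bounded convergence, $\phi(a,n)\to0$ for each $a$. Coupling the samples gives $|\phi(a,n)-\phi(a',n)|\le2\rho(a,a')$. Since $\Theta$ is totally bounded, the convergence is uniform in $a$.

Thus $n(g)$ and $N(g)$ are finite for every $g$. For fixed $\gamma>0$ and $T\ge1/\gamma$, the sum in Theorem 2 is finite and does not depend on $T$. Hence $\limsup_T\mathrm{Reg}(T)/T\lesssim\gamma$ for every $\gamma>0$, which proves the first claim.

For any distribution on $[0,1]^m$ with $m\ge3$, the expected Wasserstein-1 distance to its $n$-sample empirical measure is at most $C_mn^{-1/m}$ (Fournier and Guillin, 2015, Theorem 1). Hence $n(g)\le1+(7C_mL_z/g)^m$. The second claim follows from Lemma 4 with $p=m$. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Hiding one good group

Both constructions arrange the models in groups. For $s>0$, a volume comparison shows that the ball of radius $1/2$ in $\mathbb R^d$ contains $N=\lceil(4s)^{-d}\rceil$ points at mutual distances above $2s$. Place a finite group of models within distance $\min\{s,1\}/2$ of each point. All models then lie in the unit ball, and different groups are at distance at least $s$.

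The distribution map will be constant on each group. Let $\Pi_0$ and $\Pi_1$ be priors over data distributions. Under $\mathbb P_0$, the groups receive independent distributions from $\Pi_0$. Under $\mathbb P_k$, group $k$ instead receives its distribution from $\Pi_1$.

**Lemma 5.** *Let $N\ge8$ and $t_0=\lfloor4T/N\rfloor$. Suppose the marginal laws of $t_0m_0$ samples under $\Pi_0$ and under $\Pi_1$ are within total variation distance $1/4$. Then for every learner there is a group $k$ such that, with $\mathbb P_k$-probability at least $1/2$, at least $T/2$ deployments fall outside group $k$.*

*Proof.* Let $Y_k$ count the deployments in group $k$, and choose $k$ with $\mathbb E_0Y_k\le T/N$. Markov's inequality gives $\mathbb P_0(Y_k>t_0)\le1/4$.

Generate an infinite list of samples for each group in advance. The event $\{Y_k>t_0\}$ depends only on the learner's randomness, the lists of the other groups, and the first $t_0m_0$ samples of group $k$. Hence $\mathbb P_k(Y_k>t_0)\le1/2$. Finally, $t_0\le T/2$. ∎

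### D.2 Proof of Theorem 3

It suffices to prove a lower bound for each of the four terms separately, truncated at $T$.

**Construction.** Let $J=\lfloor e^{\mathfrak C^2/2}/2\rfloor\ge45$. Since $\mathfrak C\ge3$,

$$
\log J\ge\log(1+J/4)\ge\mathfrak C^2/2-\log8\ge\mathfrak C^2/4 .
$$

Take $\mathcal Z=\{0,1/L_z\}^J$. Each group has $J$ models, and the $i$-th has loss $L_zz_i$. Massart's finite class lemma gives $\mathfrak C^*\le\sqrt{2\log(2J)}\le\mathfrak C$.

Let $Q_0$ be uniform on $\mathcal Z$. For $\delta\in(0,1/4]$, obtain $Q_i$ from $Q_0$ by lowering the mean of $L_zz_i$ to $1/2-\delta$, keeping the coordinates independent. Then

$$
\mathcal W(Q_0,Q_i)\le\delta/L_z,\qquad\mathrm{KL}(Q_i\|Q_0)\le\chi^2(Q_i\|Q_0)=4\delta^2.
$$

**Second and fourth terms.** Use one group and the constant map $Q_i$, with $i$ uniformly random. Every model other than the $i$-th has gap $\delta$. With $\delta=1/4$, the first step alone has expected regret at least $1/8$. This gives the fourth term.

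With $\delta=\min\{1/4,\ \mathfrak C/(8\sqrt{m_0T})\}$, the mutual information between $i$ and all the data is at most $4\delta^2m_0T\le\frac14\log J$. By Fano's inequality, each deployment is optimal with probability at most $1/4+\log2/\log J\le1/2$. The regret is therefore at least $\delta T/2$. This gives the second term.

**First and third terms.** These vanish if $L=0$, so let $L>0$. Use the groups of Section D.1 with $s=\delta/L$. Let $\Pi_0$ be the point mass at $Q_0$, and let $\Pi_1$ be uniform on $Q_1,\dots,Q_J$. Every resulting map is $\epsilon$-sensitive, because $\delta/L_z=\epsilon s$.

The likelihood ratios $dQ_i/dQ_0$ are independent under $Q_0$. So the $\chi^2$ divergence of the $n$-sample law under $\Pi_1$ from that under $\Pi_0$ equals

$$
\frac{(1+4\delta^2)^n-1}J .
$$

If $16\delta^2n\le\mathfrak C^2$, this is at most $1/4$, and the total variation distance is at most $\frac12\sqrt{1/4}=1/4$. Under $\mathbb P_k$, every model outside group $k$ has gap $\delta$. Lemma 5 thus gives an instance with regret at least $\delta T/4$, provided that

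$$
N\ge8\qquad\text{and}\qquad16\,\delta^2t_0m_0\le\mathfrak C^2.\tag{13}
$$

For the third term, take $\delta=\frac14\min\{1,\ L(8T)^{-1/d}\}$. Then $N\ge8T$ and $t_0=0$, so (13) holds.

For the first term, put $\eta=(L^d\mathfrak C^2/(m_0T))^{1/(d+2)}$ and $\delta=\min\{1/4,\eta/8\}$. Since $t_0\le4T(4\delta/L)^d$, the second condition in (13) holds. If $N\ge8$, we are done. Otherwise $L^d<8(4\delta)^d\le4\eta^d$, which gives $\eta T<2\mathfrak C\sqrt{T/m_0}$. The first term is then at most twice the second, which we have already treated. ∎

### D.3 Proof of Theorem 4

We use the following fact. There is a universal $c>0$ such that, for each even $r\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $r$ and

$$
\int|b|\,d\nu_1-\int|b|\,d\nu_0\ge c/r .
$$

This is Lemma 1 of Cai and Low (2011), combined with Bernstein's estimate, quoted there, for the polynomial approximation of $|b|$.

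**Construction.** Let $h=(3\cdot4^{d+1}T)^{-1/(d+m)}$ and $J=\lceil h^{-m}/3\rceil$. The grid of spacing $h$ in $[0,1]^m$ contains $J$ disjoint pairs of adjacent points. Denote these points by $z_{x,y}$, with $x\in\{1,\dots,J\}$ and $y\in\{\pm1\}$, and let them form $\mathcal Z$.

Use the groups of Section D.1 with $s=h$. Each group has one model for every $\omega\in\{\pm1\}^J$, with loss

$$
\ell(z_{x,y};\omega)=\tfrac12-\tfrac h2\,\omega_xy .
$$

Its values differ by at most $h$, so it is $1$-Lipschitz on $\mathcal Z$.

For $b\in[-1,1]^J$, let $Q_b$ draw $x$ uniformly and then draw $y$ with mean $b_x$. Any two such distributions are within Wasserstein distance $h$. Thus every assignment of them to the groups is $1$-sensitive. In a group with distribution $Q_b$, the least risk is $\frac12-\frac h2\beta(b)$, where $\beta(b)=\frac1J\sum_x|b_x|$.

Let $r$ be the least even integer with $2^r\ge4J$, so that $r=O(\log T)$. For $i\in\{0,1\}$, let $\Pi_i$ draw the coordinates of $b$ independently from $\nu_i$.

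**Indistinguishability.** The choice of $h$ gives $t_0\le4T(4h)^d\le J$. Among $t_0$ samples, the probability that some index $x$ occurs more than $r$ times is at most

$$
J\binom{t_0}{r+1}J^{-(r+1)}\le\frac J{(r+1)!}\le\frac14 .
$$

The indices have the same law under both priors. Condition on indices in which no value occurs more than $r$ times. The probability of any pattern of signs is then a product over $x$ of expectations of polynomials in $b_x$ of degree at most $r$. It is therefore the same under both priors. So the total variation distance is at most $1/4$. For large $T$ we have $N\ge8$, and Lemma 5 supplies a group $k$.

**Regret.** By Hoeffding's inequality, under $\mathbb P_k$ all $N$ values of $\beta$ lie within $c/(4r)$ of their means, except with probability

$$
2N\exp\big(-Jc^2/(8r^2)\big).
$$

This is at most $1/4$ for large $T$, since $N$ and $J$ grow as positive powers of $T$. Outside this exceptional event, every model not in group $k$ has gap at least $hc/(4r)$.

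With probability at least $1/4$, these gaps hold and at least $T/2$ deployments fall outside group $k$. The regret averaged over the prior is therefore at least $chT/(32r)$. Some instance attains this value, which is at least $c_{d,m}T^{1-1/(d+m)}/\log T$. ∎
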